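\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}
\newcommand{\xs}{x^{\star}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{How Often Must a Model Gradient Be Compensated?\\
A Harmonic Law for Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many function evaluations are needed to minimize the sum of a known quadratic model and a small black-box residual. Suppose that the residual is $L_r$-smooth and that the model has curvatures $\lambda_1,\dots,\lambda_n\ge 2L_r$. Reducing the distance to the minimizer by a factor $\eps$ then takes
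\[
\Theta\Big(n+\log\frac1\eps\,\sum_{i=1}^n\frac{1}{\log(\lambda_i/L_r)}\Big)
\]
evaluations, with universal constants. The upper bound comes from a gradient compensation algorithm that refreshes each component of the compensation with its own period. The lower bound holds for all adaptive randomized algorithms with exact evaluations. When many high-curvature directions account for most of the sum, the leading constants of the two bounds also agree. In particular, the progress per evaluation can be made independent of the dimension if and only if the sum stays bounded.
\end{abstract}

\section{Introduction}

In policy optimization for a physical system, each evaluation of the cost is an experiment, whereas computation with an approximate model is nearly free. Li and Han~\cite{lihan} described this situation by a composite objective $f=\hat f+r$ on $\mathbb R^n$, where the model $\hat f$ is known and the residual $r$ is a black box with a small smoothness constant $L_r$. Their algorithm descends along $\nabla\hat f+\delta$, where the \emph{compensation} $\delta$ is an old value of $\nabla r$. When $\delta$ is no longer accurate enough, all of it is measured again, at a cost of $n$ evaluations.

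The components of $\delta$ do not lose their usefulness at the same time. In a direction where the model is strongly curved, an error in $\delta$ barely moves the minimizer of the compensated model. This suggests a question: \emph{for a given model, how often must the compensation be refreshed in each direction, and what is the smallest total cost?}

In this paper, we answer the question for models whose curvature is at least $2L_r$. A component in a direction of curvature $\lambda_i$ remains usable until the error has decreased by a factor of about $\lambda_i/L_r$. Refreshing it only then costs about
\[
S=\sum_{i=1}^n\frac1{\log(\lambda_i/L_r)}
\]
evaluations each time the error is divided by $e$. Our main contribution is the converse: no algorithm improves on $S$ by more than a constant factor, even if it mixes directions, adapts, and randomizes. For example, when $\lambda_i=2^iL_r$, halving the error costs $(1+o(1))\log n$ evaluations in the long run, while any method based on full gradients needs $\Omega(n)$.

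\paragraph{Related work}
The closest result is due to Dorn et al.~\cite[Theorem 2.5]{dorn}. They found the randomized exact-value complexity of $\mu$-strongly convex, $L$-smooth minimization for $L/\mu\le2$. In our notation, their problem has the isotropic model $\lambda_1=\dots=\lambda_n=(L+\mu)/2$ and $L_r=(L-\mu)/2$. Their bounds are stated for the objective error and have the same order as ours in this case, with constants $3/4000$ and $2$. They also gave a lower bound that depends on the spectrum of a known quadratic regularizer~\cite[Corollary 3.4]{dorn}. That bound involves only curvatures below the smoothness constant of the unknown term, and they left the sharp complexity for known regularizers open. We settle the case of quadratic regularizers with any spectrum above $2L_r$. In the isotropic case, we also obtain the leading constant as $n$ and $\lambda_1/L_r$ grow. Like theirs, our hard residuals are sums of nested smooth perturbations. The main new tool is a matrix potential that adds up the costs of directions that expire on different time scales.

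Correcting a model by a measured linear term is known in process control as modifier adaptation~\cite{marchetti}. Costello et al.~\cite{costello} reduced its cost by measuring only a few privileged directions, which gives optimality in those directions. Keeping a gradient estimate and renewing a small part of it at each step is also an established idea~\cite{sega,cocd}. Chayti et al.~\cite{piso} applied it to the unknown part of a gradient in stochastic nonconvex problems. Our algorithm adds to these ideas the choice of periods. Yue et al.~\cite{yue} bounded zeroth-order complexity by sums of powers of Hessian eigenvalues. Such bounds benefit from flat directions, whereas the saving here comes from stiff ones.

Finally, a sum of reciprocal deadlines is the bandwidth of harmonic broadcasting~\cite{juhn}, which Engebretsen and Sudan~\cite{es} proved optimal. This analogy guided our lower bound. We do not use their argument, since an exact evaluation does not carry a bounded number of bits.

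\section{Background: Composite optimization with a small residual}

We consider the problem of minimizing $f=\hat f+r$ over $\mathbb R^n$. Until Section~\ref{sec:nonquad}, we make the following assumptions.

\begin{assumption}
The residual $r$ is $L_r$-smooth, i.e., it has an $L_r$-Lipschitz gradient. It need not be convex.
\end{assumption}

\begin{assumption}
The model is $\hat f(x)=\frac12x^\top Px$, where $P=\diag(\lambda_1,\dots,\lambda_n)$ and $0<2L_r\le\lambda_1\le\dots\le\lambda_n$.
\end{assumption}

Taking $P$ diagonal is only a choice of orthonormal basis. The function $f$ is $L_r$-strongly convex. We denote its minimizer by $\xs$ and its minimum by $f^\star$.

\begin{assumption}
The minimizer satisfies $\|\xs\|\le\rho$. The algorithm knows $P$, $L_r$, and $\rho$.
\end{assumption}

A residual is \emph{admissible} if these assumptions hold. An \emph{evaluation} returns the exact value $f(y)$ at a point $y\in\mathbb R^n$. An algorithm chooses its evaluation points and its output as Borel functions of the earlier replies and of an independent random seed.

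\begin{definition}
The \emph{evaluation complexity} $N(\eps)$ is the smallest $T$ with the following property. Some algorithm uses at most $T$ evaluations and, for every admissible residual, outputs a point within distance $\eps\rho$ of $\xs$ with probability at least $1/2$.
\end{definition}

We prove our lower bounds for a stronger oracle, in which the algorithm may ask for a directional derivative $\langle v,\nabla f(y)\rangle$ in place of any value. They therefore cover the convention of~\cite{lihan} that an exact gradient costs $n$ evaluations. Our upper bounds use values only.

Logarithms are natural. The symbols $c$ and $C$ denote positive universal constants that may change from line to line.

\section{Proposed framework}

\subsection{The lifetime of a compensation}

\begin{definition}
The \emph{lifetime} of direction $i$ is $a_i\triangleq\log(\lambda_i/L_r)\ge\log2$. We write
\[
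S\triangleq\sum_{i=1}^n\frac1{a_i},\qquad V\triangleq\sum_{i=1}^n\frac1{a_i^2}.
\]
\end{definition}

These quantities satisfy
\begin{equation}\label{eq:elem}
1/a_1\le\sqrt V\le S\le n/\log2,\qquad V\le S/\log 2 .
\end{equation}

Let $x_\delta$ be the point at which the compensated model gradient $\nabla\hat f+\delta$ vanishes. Since $Px_\delta=-\delta$ and $P\xs=-\nabla r(\xs)$, we have
\begin{equation}\label{eq:sens}
L_r^2\,\|x_\delta-\xs\|^2\le\sum_{i=1}^ne^{-2a_i}\big(\delta_i-\partial_ir(\xs)\big)^2 ,
\end{equation}
in fact with equality. If $\delta_i$ was measured at distance $d$ from $\xs$, its error is at most $L_rd$, and it displaces $x_\delta$ by at most $e^{-a_i}d$. It can thus be kept until the logarithm of the distance has dropped by about $a_i$.

\subsection{A staggered compensation algorithm}

Algorithm~\ref{alg} divides a bound on the error by $e^{b}$ in each iteration and refreshes component $i$ once every $m_i$ iterations, where
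\begin{equation}\label{eq:periods}
b\triangleq\tfrac14\max\{V^{-1/2},\log2\},\qquad
m_i\triangleq\max\big\{m\in\mathbb N:\ \tfrac32\,m\,e^{bm}\le e^{a_i}\big\}.
\end{equation}
We have $b\le a_1/4$ by~\eqref{eq:elem}. Since $2^{3/4}>3/2$, every $m_i$ is at least $1$. The factor $m$ in~\eqref{eq:periods} makes the errors of different ages summable.

\begin{algorithm}[ht]
\caption{Staggered gradient compensation}\label{alg}
\begin{algorithmic}[1]
\State $x_0\gets0$
\For{$k=0,1,2,\dots$}
\State $\rho_k\gets\rho e^{-bk}$ and $\eta_k\gets\rho_k/(4\sqrt n)$
\State Obtain $r(x_k)=f(x_k)-\hat f(x_k)$. \Comment{One evaluation}
\For{each $i$ such that $m_i$ divides $k$}
\State $\delta_i\gets\big(r(x_k+\eta_k\mathbf e_i)-r(x_k)\big)/\eta_k$ \Comment{One evaluation}
\EndFor
\State Let $x_{k+1}$ solve $\nabla\hat f(x)+\delta=0$. \Comment{No evaluation}
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main result}

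We analyze Algorithm~\ref{alg} in Section~\ref{sec:upper} and prove the lower bound in Sections~\ref{sec:hard}--\ref{sec:lower}. The two are combined in Theorem~\ref{thm:main}.

\subsection{Progress of staggered compensation}\label{sec:upper}

\begin{theorem}\label{thm:upper}
The iterates of Algorithm~\ref{alg} satisfy $\|x_k-\xs\|\le\rho e^{-bk}$. For $\eps\in(0,1)$, this bound reaches $\eps\rho$ after at most
\[
n+1+\big(S+C\sqrt V+C\sqrt{SV}\big)\log(1/\eps)
\]
evaluations.
\end{theorem}

\begin{proof}
The first claim holds for $k=0$. Suppose it holds up to $k$. A forward difference taken in iteration $j\le k$ differs from the corresponding partial derivative of $r$ at $x_j$ by at most $L_r\eta_j/2$. Hence the differences taken in that iteration, viewed as one vector, differ from the corresponding components of $\nabla r(\xs)$ by at most
\[
L_r\|x_j-\xs\|+\sqrt n\,L_r\eta_j/2\le\tfrac98L_r\rho_j
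\]
in Euclidean norm.

At the end of iteration $k$, let $I_m$ be the set of components last refreshed in iteration $k+1-m$. The sets $I_1,\dots,I_{k+1}$ partition $\{1,\dots,n\}$. If $i\in I_m$, then $m\le m_i$, and so $e^{a_i}\ge\frac32me^{bm}$. Since $\rho_{k+1-m}=e^{bm}\rho_{k+1}$, inequality~\eqref{eq:sens} gives
\[
\|x_{k+1}-\xs\|^2\le\sum_{m=1}^{k+1}\Big(\frac{\frac98\rho_{k+1-m}}{\frac32me^{bm}}\Big)^2
\le\frac9{16}\cdot\frac{\pi^2}6\,\rho_{k+1}^2<\rho_{k+1}^2 .
\]
This proves the first claim.

Let $\ell=\log(1/\eps)$. The number of evaluations in the first $\lceil\ell/b\rceil$ iterations is
\[
\Big\lceil\frac\ell b\Big\rceil+\sum_i\Big\lceil\frac{\ell}{bm_i}\Big\rceil
\le n+1+\ell\Big(4\sqrt V+\sum_i\frac1{bm_i}\Big).
\]
We have $1\le m_i\le a_i/b\le6a_i$, so the maximality of $m_i$ implies
\[
0\le a_i-bm_i\le b+\log\big(\tfrac32(m_i+1)\big)\le b+\log(18a_i).
\]
In particular, $bm_i\ge\max\{\frac14\log2,\ \frac34a_i-\log(18a_i)\}\ge ca_i$. It follows that
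\[
\frac1{bm_i}-\frac1{a_i}=\frac{a_i-bm_i}{a_i\,bm_i}\le C\,\frac{V^{-1/2}+a_i^{1/2}}{a_i^2}.
\]
Summing over $i$ and using the Cauchy--Schwarz bound $\sum_ia_i^{-3/2}\le\sqrt{SV}$ completes the proof.
\end{proof}

\subsection{A family of hard residuals}\label{sec:hard}

For the lower bound, we rescale $x$ and $f$ so that $L_r=\rho=1$. Then $P=\diag(e^{a_i})$. Define
\[
W\triangleq\diag(1/a_i)=(\log P)^{-1},\qquad D\triangleq W/S,\qquad U\triangleq(a_1W)^{1/2}.
\]
Note that $\tr W=S$, $\tr D=1$, and $U\preceq I$.

Let $\chi(x)=\varphi(\|x\|^2)$, where $\varphi$ is a fixed $C^\infty$ function such that $\chi(x)=1$ for $\|x\|\le1/2$ and $\chi(x)=0$ for $\|x\|\ge1$. There is a universal constant $C_\chi\ge8$ such that the gradient and the Hessian of $x\mapsto\chi(x)\langle g,x\rangle$ have norm at most $C_\chi\|g\|$. Set $\sigma\triangleq1/(2C_\chi)$.

Fix $h\ge2$ and let $R_k\triangleq e^{-hk}$. For $k\ge0$, draw independent vectors
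\[
g_k\sim\mathcal N(0,\sigma^2R_k^2D),\qquad\zeta_{k+1}\sim\mathcal N(0,\sigma^2R_{k+1}^2D).
\]
Put $z_0=\zeta_0=0$ and
\[
G_k\triangleq\sum_{j=0}^kg_j,\qquad z_{k+1}\triangleq-P^{-1}G_k+\zeta_{k+1},\qquad
\psi_k(x)\triangleq\chi\Big(\frac{x-z_k}{R_k}\Big)\langle g_k,x-z_k\rangle .
\]
Let $\cB_k$ be the closed ball with center $z_k$ and radius $R_k$. The vector $G_k$ is the correct compensation at scale $R_k$. The noise $\zeta_{k+1}$ will allow us to reveal the next center without revealing $G_k$.

Call level $k$ \emph{good} if $\|g_k\|\le2\sigma R_k$ and $\|\zeta_{k+1}\|\le2\sigma R_{k+1}$. By Markov's inequality, this event has probability at least $(3/4)^2>1/2$.

\begin{definition}
The \emph{hard distribution} is the law of $r=\sum_{k\ge0}\psi_k$ when the levels are drawn independently, each conditioned on being good.
\end{definition}

\begin{proposition}\label{prop:hard}
Suppose all levels are good. Then $\cB_{k+1}\subset\cB_k$, the residual $r$ is admissible, and $\|\xs-z_k\|\le R_k/2$ for all $k$. Moreover, $r=\psi_0+\dots+\psi_k$ outside $\cB_{k+1}$.
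\end{proposition}

\begin{proof}
We have $z_{k+1}-z_k=-P^{-1}g_k+\zeta_{k+1}-\zeta_k$. Since $2\sigma\le1/8$, $P\succeq2I$, and $R_{k+1}\le R_k/4$,
\[
\|z_{k+1}-z_k\|+R_{k+1}\le\tfrac1{16}R_k+\tfrac18R_k+\tfrac98R_{k+1}<\tfrac12R_k .
\]
So $\cB_{k+1}$ lies in the open ball of radius $R_k/2$ around $z_k$. This proves the first and last claims.

The Hessian of $\psi_k$ has norm at most $C_\chi\|g_k\|/R_k\le1$ and vanishes outside the shell $R_k/2\le\|x-z_k\|\le R_k$. These shells are disjoint, so every partial sum of $\sum_k\psi_k$ is $1$-smooth. The series and the series of gradients converge uniformly, so $r$ is $1$-smooth.

The point $z_\infty=\lim_kz_k=-P^{-1}\sum_kg_k$ lies within $R_k/2$ of every $z_k$. Hence $\nabla r(z_\infty)=\sum_kg_k$ and $\nabla f(z_\infty)=0$. Thus $\xs=z_\infty$, and $\|\xs\|\le1/2$.
\end{proof}

\subsection{A potential for the uncertainty in the compensation}

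A bound that treats the first $k$ directions alike can give at best $\max_kk/a_k$ in place of $S$. For $a_i=i\log2$, this is a constant, whereas $S$ grows like $\log n$. We must therefore rule out that one evaluation serves several directions with very different lifetimes.

For $X\succeq0$, define
\begin{align*}
\Phi(X)&\triangleq\int_0^1\tr\big[I-(I+P^{-\theta}XP^{-\theta})^{-1}\big]\,d\theta\ \in[0,n],\\
\Psi(X)&\triangleq\tfrac12\log\det\big(I+UP^{-1}XP^{-1}U\big).
\end{align*}
The matrix $X$ will be a normalized posterior covariance of the compensation. For $X=\diag(e^{2s_i})$ with $0\le s_i\le a_i$, the potential $\Phi(X)$ is roughly $\sum_is_i/a_i$, the sum of the fractions of the lifetimes already spent. The function $\Psi$ will measure how unlikely the algorithm is to hit the next ball.

\begin{proposition}\label{prop:pot}
The following statements hold.
\begin{enumerate}
\item[(i)] If $0\preceq X'\preceq X$ and $\rank(X-X')\le t$, then $0\le\Phi(X)-\Phi(X')\le t$. If in addition $X\preceq2e^{2h}P^2$, then $\Psi(X)-\Psi(X')\le t(h+1)$.
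\item[(ii)] For $X\succeq0$, the matrix $X^+\triangleq X-X(X+P^2)^{-1}X$ satisfies $0\preceq X^+\preceq P^2$ and $\Phi(X^+)\ge\Phi(X)-S/2$.
\item[(iii)] If $X\succeq I$, then $\Phi(e^{2h}X)\ge\Phi(X)+S(h-\frac12)-\Psi(e^{2h}X)/a_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $0\preceq M'\preceq M$ with $\rank(M-M')\le t$. The matrix
\[
(I+M')^{-1}-(I+M)^{-1}=(I+M')^{-1}(M-M')(I+M)^{-1}
\]
lies between $0$ and $I$ and has rank at most $t$. Its trace is therefore in $[0,t]$, which gives the claim for $\Phi$. If also $M\preceq2e^{2h}I$, then
\[
\frac{\det(I+M)}{\det(I+M')}=\det\big(I+(I+M')^{-1/2}(M-M')(I+M')^{-1/2}\big)\le(1+2e^{2h})^t\le e^{2t(h+1)},
\]
which gives the claim for $\Psi$.

(ii) By continuity, we may assume $X\succ0$. Then $(X^+)^{-1}=X^{-1}+P^{-2}$, so $0\preceq X^+\preceq P^2$. Put $F=P^\theta X^{-1}P^\theta$ and $F'=P^{2\theta-2}$. The integrands of $\Phi(X)$ and $\Phi(X^+)$ differ by
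\[
\tr(I+F)^{-1}-\tr(I+F+F')^{-1}=\int_0^1\tr\big[(I+F+uF')^{-2}F'\big]\,du\le\tr F' .
\]
Finally, $\int_0^1\tr P^{2\theta-2}\,d\theta\le\sum_i1/(2a_i)=S/2$.

(iii) Let $M=e^{2s}P^{-\theta}XP^{-\theta}$ and $\Pi(s,\theta)=I-(I+M)^{-1}$. We have
\[
d\Pi=(I-\Pi)\,dM\,(I-\Pi),\qquad M(I-\Pi)=(I-\Pi)M=\Pi .
\]
Since $\partial_sM=2M$ and $\partial_\theta M=-W^{-1}M-MW^{-1}$, it follows that
\[
\partial_s\Pi=2\Pi-2\Pi^2,\qquad
\partial_\theta\Pi=-(I-\Pi)W^{-1}\Pi-\Pi W^{-1}(I-\Pi).
\]
Taking traces yields the key inequality
\begin{equation}\label{eq:key}
\partial_s\tr\Pi+\partial_\theta\tr(W\Pi)=2\tr(W\Pi W^{-1}\Pi)-2\tr\Pi^2
=\sum_{i,j}\Big(\frac{a_i}{a_j}+\frac{a_j}{a_i}-2\Big)\Pi_{ij}^2\ge0 .
\end{equation}
Integrating over $(s,\theta)\in[0,h]\times[0,1]$ gives
\[
\Phi(e^{2h}X)-\Phi(X)\ge\int_0^h\tr\big(W\Pi(s,0)\big)\,ds-\int_0^h\tr\big(W\Pi(s,1)\big)\,ds .
\]
Because $X\succeq I$, we have $\Pi(s,0)\succeq(1-e^{-2s})I$. So the first integral is at least $S(h-\frac12)$. For the second, put $Y=e^{2h}P^{-1}XP^{-1}$. Then
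\[
\int_0^h\Pi(s,1)\,ds=\tfrac12\log(I+Y)-\tfrac12\log(I+e^{-2h}Y)\preceq\tfrac12\log(I+Y).
\]
Since $W=U^2/a_1$ and $\det(I+UYU)=\det(I+Y^{1/2}U^2Y^{1/2})$, it remains to show that
\begin{equation}\label{eq:jensen}
\tr\big(Q\log(I+Y)\big)\le\log\det(I+Y^{1/2}QY^{1/2})\qquad\text{for }0\preceq Q\preceq I.
\end{equation}
The left side is linear in $Q$ and the right side is concave. Every such $Q$ is a convex combination of orthogonal projections, so we may assume that $Q$ is a projection. Choose an orthonormal basis $\{v_j\}$ of its range that diagonalizes $QYQ$. Then~\eqref{eq:jensen} reads
\[
\sum_jv_j^\top\log(I+Y)\,v_j\le\sum_j\log(1+v_j^\top Yv_j),
\]
which holds term by term by Jensen's inequality.
\end{proof}

Equality holds in~\eqref{eq:key} when $X$ is diagonal. The inequality says that correlations between directions of different lifetimes contribute with a sign that works against the algorithm.

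\subsection{Progress of an arbitrary algorithm}\label{sec:lower}

We use two standard facts about Gaussian vectors. First, suppose that a Gaussian vector is observed through linear maps, each chosen as a function of the earlier observations. By induction, its conditional law remains Gaussian and is updated as if the maps had been fixed in advance. In particular, a scalar observation decreases the covariance by a positive semidefinite matrix of rank at most one.

Second, if $Z$ is Gaussian with covariance $\Gamma$ and any mean, then for all $y$ and all $R,\beta>0$,
\begin{equation}\label{eq:ball}
\Prob(\|Z-y\|\le R)\le e^\beta\,\mathbb E\,e^{-\beta\|Z-y\|^2/R^2}\le e^\beta\det(I+2\beta\Gamma/R^2)^{-1/2}.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $C_1=3+1/(2\sigma^2)$, and let $r$ follow the hard distribution with parameter $h\ge2$. For every algorithm that uses at most $T$ evaluations and every integer $J\ge1$, the output $y$ satisfies
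\[
\Prob\big(\|y-\xs\|\le\tfrac12e^{-hJ}\big)\le\exp\big\{a_1n+(a_1+h+2)T-a_1SJ(h-C_1)\big\}.
\]
\end{theorem}

\begin{proof}
By conditioning on the seed, we may assume that the algorithm is deterministic. We may also assume that it makes exactly $T$ evaluations, at $y_1,\dots,y_T$. Write $y_{T+1}$ for its output.

\emph{Step 1: Reduction to linear observations.}
A \emph{schedule} is a vector $(t_0,\dots,t_{J-1})$ of nonnegative integers with sum at most $T$. There are $\binom{T+J}{J}\le2^{T+J}$ schedules. Each schedule defines a simulated run with stages $k=0,\dots,J-1$. In stage $k$, the next $t_k$ evaluations are answered using $\hat f+\psi_0+\dots+\psi_k$. Let $E_k$ be the event that the next point chosen by the algorithm after these replies lies in $\cB_{k+1}$. The simulated run and the events $E_k$ depend only on $\omega=(g_k,\zeta_{k+1})_{k<J}$. They are defined whether or not the levels are good.

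Suppose that the real run has $\|y_{T+1}-\xs\|\le R_J/2$. Then $y_{T+1}\in\cB_J$ by Proposition~\ref{prop:hard}. Let $\tau_0=1$, and for $1\le k\le J$ let $\tau_k$ be the first index with $y_{\tau_k}\in\cB_k$. Since the balls are nested, $t_k=\tau_{k+1}-\tau_k$ defines a schedule. The points with index less than $\tau_{k+1}$ lie in the open complement of $\cB_{k+1}$, where $r=\psi_0+\dots+\psi_k$. Hence the simulated run for this schedule agrees with the real run, and all of its events $E_k$ occur.

Under the hard distribution, $\omega$ has density at most $2^J$ with respect to its unconditioned Gaussian law $\Prob_0$. A union bound therefore gives
\begin{equation}\label{eq:union}
\Prob\big(\|y_{T+1}-\xs\|\le R_J/2\big)\le2^{T+2J}\max_{\text{schedules}}\Prob_0(E_0\cap\dots\cap E_{J-1}).
\end{equation}
From now on, we fix a schedule and work under $\Prob_0$.

\emph{Step 2: The posterior covariance.}
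Consider an observer who sees the simulated replies and is also told $z_{k+1}$ at the end of stage $k$. Let $\mathcal F_k$ be the observer's information after the replies of stage $k$, just before $z_{k+1}$ is revealed. During stage $k$, the centers $z_0,\dots,z_k$ are known. Each reply, whether a value or a directional derivative, is thus a known number plus a linear function of $g_0,\dots,g_k$ with known coefficients. Each center is also linear in $\omega$. So the observer's posterior is always Gaussian.

Write the conditional covariance of $G_k$ as
\begin{align*}
&\sigma^2R_k^2\,D^{1/2}X_kD^{1/2}&&\text{at the start of stage $k$},\\
&\sigma^2R_{k+1}^2\,D^{1/2}\tilde X_kD^{1/2}&&\text{given $\mathcal F_k$}.
\end{align*}
Then $X_0=I$, and
\[
0\preceq\tilde X_k\preceq e^{2h}X_k,\qquad\rank(e^{2h}X_k-\tilde X_k)\le t_k .
\]
Revealing $z_{k+1}$ amounts to observing $G_k-P\zeta_{k+1}$, where $\zeta_{k+1}$ is independent of $(G_k,\mathcal F_k)$. In the normalization of $\tilde X_k$, the noise has covariance $P^2$, so the observation changes $\tilde X_k$ to $\tilde X_k^+$. Adding the independent vector $g_{k+1}$ then gives
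\[
X_{k+1}=\tilde X_k^++I,
\]
which we also use to define $X_J$. By Proposition~\ref{prop:pot}(ii), $I\preceq X_k\preceq2P^2$ for all $k$.

Proposition~\ref{prop:pot} now yields
\begin{align*}
\Phi(X_{k+1})&\ge\Phi(\tilde X_k)-S/2\\
&\ge\Phi(e^{2h}X_k)-t_k-S/2\\
&\ge\Phi(X_k)+S(h-1)-t_k-\Psi(e^{2h}X_k)/a_1\\
&\ge\Phi(X_k)+S(h-1)-t_k-\big(\Psi(\tilde X_k)+t_k(h+1)\big)/a_1 .
\end{align*}
Summing over $k$ and using $0\le\Phi\le n$, we obtain, almost surely,
\begin{equation}\label{eq:sumpsi}
\sum_{k<J}\Psi(\tilde X_k)\ge a_1SJ(h-1)-a_1n-(a_1+h+1)T .
\end{equation}

\emph{Step 3: The probability of hitting every ball.}
The point tested in $E_k$ is $\mathcal F_k$-measurable. Given $\mathcal F_k$, the center $z_{k+1}$ is Gaussian. Since $D=U^2/(a_1S)$, its covariance satisfies
\[
\Gamma\succeq\frac{\sigma^2R_{k+1}^2}{a_1S}\,UP^{-1}\tilde X_kP^{-1}U .
\]
Applying~\eqref{eq:ball} with $\beta=a_1S/(2\sigma^2)$ gives
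\[
\Prob_0(E_k\mid\mathcal F_k)\le e^{\beta-\Psi(\tilde X_k)}.
\]
The events $E_0,\dots,E_{k-1}$ and the matrices $\tilde X_0,\dots,\tilde X_k$ are $\mathcal F_k$-measurable. Successive conditioning therefore shows that
\[
\mathbb E_0\prod_{k<J}\mathbf 1_{E_k}\,e^{\Psi(\tilde X_k)-\beta}\le1 .
\]
Together with~\eqref{eq:sumpsi}, this implies
\[
\Prob_0(E_0\cap\dots\cap E_{J-1})\le\exp\Big\{a_1n+(a_1+h+1)T-a_1SJ\Big(h-1-\frac1{2\sigma^2}\Big)\Big\}.
\]
Since $a_1S\ge1$, we have $2^{T+2J}\le e^{T+2a_1SJ}$. The theorem follows from~\eqref{eq:union}.
\end{proof}

\subsection{Number of function evaluations}

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that the following statements hold for every $n$ and all $\lambda_1,\dots,\lambda_n\ge2L_r$.
\begin{enumerate}
\item[(a)] For $0<\eps\le1/100$,
\[
c\Big(n+S\log\frac1\eps\Big)\le N(\eps)\le C\Big(n+S\log\frac1\eps\Big).
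\]
\item[(b)] With $\Delta\triangleq(V/S)^{1/3}+\sqrt V/S$,
\[
1-C\Delta\le\liminf_{\eps\to0}\frac{N(\eps)}{S\log(1/\eps)}\le\limsup_{\eps\to0}\frac{N(\eps)}{S\log(1/\eps)}\le1+C\Delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Both upper bounds follow from Theorem~\ref{thm:upper} and~\eqref{eq:elem}.

For the lower bounds, let $L_r=\rho=1$ and $\eps\le1/100$. We first show that $N(\eps)>n/2$. Take $r(x)=-\langle Pz,x\rangle$ with $z\sim\mathcal N(0,I/(16n))$, so that $\xs=z$. After at most $n/2$ evaluations, the conditional covariance of $z$ is $1/(16n)$ times a projection of rank at least $n/2$. By~\eqref{eq:ball} with $\beta=n/4$, the output is within $\eps$ of $z$ with probability at most $(32e\eps^2)^{n/4}\le1/3$. The residual is admissible when $\|z\|\le1$, which has probability at least $15/16$. Conditioned on this event, the success probability is at most $16/45<1/2$, as required.

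Next, apply Theorem~\ref{thm:lower} with $J=\lfloor h^{-1}\log(1/(2\eps))\rfloor$. A success probability of at least $1/2$ forces
\begin{equation}\label{eq:lb}
\Big(1+\frac{h+2}{a_1}\Big)N(\eps)\ge S(h-C_1)\Big\lfloor\frac1h\log\frac1{2\eps}\Big\rfloor-n-1 ,
\end{equation}
and this inequality is trivial when $J=0$. Choosing $h=2C_1$ and using $S\le n/\log2$ gives $S\log(1/\eps)\le C(N(\eps)+n)$. Combined with $N(\eps)>n/2$, this proves (a).

For (b), let $\kappa=(V/S)^{1/3}$. We may assume $\kappa\le1/(2C_1)$, since otherwise the claim is trivial for $C\ge2C_1$. Deleting coordinates cannot increase $N(\eps)$, because a residual may depend on the remaining coordinates only. Delete those with $a_i<\kappa^{-2}$. This decreases $S$ by at most $\kappa^{-2}V=\kappa S$. Applying~\eqref{eq:lb} to the remaining coordinates with $h=1/\kappa$ gives
\[
\liminf_{\eps\to0}\frac{N(\eps)}{S\log(1/\eps)}\ge\frac{(1-\kappa)(1-C_1\kappa)}{1+\kappa+2\kappa^2}\ge1-C\kappa .\qedhere
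\]
\end{proof}

The first term of $\Delta$ is small when most of $S$ comes from directions with long lifetimes. The second is small when no single direction contributes a sizable share of $S$.

Li and Han~\cite{lihan} measured efficiency by the decrease in $\log(f-f^\star)$ per evaluation. While their algorithm keeps one compensation, they bounded this progress below by a constant that does not involve $n$. The next corollary shows when such a rate can be sustained over a whole run. For an algorithm that runs indefinitely, let $y^{(T)}$ be its estimate after $T$ evaluations, and put
\[
\pi_T\triangleq-\frac1T\log\big(f(y^{(T)})-f^\star\big).
\]

\begin{corollary}
Algorithm~\ref{alg} has $\liminf_T\pi_T\ge c/S$ for every admissible residual. For every algorithm, there is an admissible residual on which $\limsup_T\pi_T\le C/S$ almost surely. Hence, for a fixed sequence $2L_r\le\lambda_1\le\lambda_2\le\cdots$, a positive long-run progress per evaluation can be guaranteed uniformly in $n$ if and only if
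\[
\sum_{i=1}^\infty\frac1{\log(\lambda_i/L_r)}<\infty .
\]
\end{corollary}

\begin{proof}
We have $\frac12L_r\|x-\xs\|^2\le f(x)-f^\star\le\lambda_n\|x-\xs\|^2$, so it suffices to bound distances. The first claim then follows from Theorem~\ref{thm:upper}. For the second, apply Theorem~\ref{thm:lower} with $h=2C_1$ and
\[
J_T=\Big\lceil\frac{a_1n+(a_1+h+3)T}{a_1SC_1}\Big\rceil .
\]
The probability in that theorem is at most $e^{-T}$, and the hard distribution does not depend on $T$. By the Borel--Cantelli lemma, $\limsup_T\pi_T\le\lim_T2hJ_T/T\le C/S$ almost surely over the residual and the seed. By Fubini's theorem, the same holds for some fixed residual.
\end{proof}

\subsection{Nonquadratic models}\label{sec:nonquad}

The upper bound extends globally to convex models, and both bounds extend locally to twice differentiable ones.

\begin{proposition}\label{prop:nonquad}
Let $a_i$, $S$, and $V$ be computed from $P$ and $L_r$ as before.
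\begin{enumerate}
\item[(a)] Suppose that $\hat f$ is differentiable and that $\hat f(x)-\frac12x^\top Px$ is convex, where $P\succeq2L_rI$. Then the upper bound in Theorem~\ref{thm:main}(a) holds.
\item[(b)] Suppose that $\hat f$ is $C^2$ near $0$, with $\nabla\hat f(0)=0$ and $\nabla^2\hat f(0)=P\succeq4L_rI$. Let $\rho$ be so small that $\|\nabla^2\hat f-P\|\le L_r/2$ on the ball $\|x\|\le3\rho$. Consider the problem in which evaluations are confined to this ball, $r$ is $L_r$-smooth on it, and $f$ has a stationary point $\xs$ with $\|\xs\|\le\rho$. Then both parts of Theorem~\ref{thm:main} hold, with different universal constants.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $d=x_\delta-\xs$ and $w=\nabla\hat f(x_\delta)-\nabla\hat f(\xs)=\nabla r(\xs)-\delta$. Convexity gives $d^\top Pd\le\langle d,w\rangle$, and so $\lambda_1\|d\|^2\le d^\top Pd\le w^\top P^{-1}w$. This is~\eqref{eq:sens} with $(a_1+a_i)/2$ in place of $a_i$. The proof of Theorem~\ref{thm:upper} uses the model only through~\eqref{eq:sens}, so it applies to Algorithm~\ref{alg} run with these lifetimes. The replacement at most doubles $S$.

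(b) The function $q(x)=\hat f(x)-\frac12x^\top Px$ is $(L_r/2)$-smooth on the ball. For the upper bound, run Algorithm~\ref{alg} with the quadratic model, the residual $q+r$, and the constant $2L_r$. By the induction in Theorem~\ref{thm:upper}, every evaluation point has norm at most $2\rho+\rho/4$, so smoothness on the ball suffices.

For the lower bound, let $r'$ be admissible for the quadratic model with the constant $L_r/2$. Then $r=r'-q$ is allowed in the local problem, and $\hat f+r=\frac12x^\top Px+r'$ on the ball.

The two comparisons replace $a_i$ by $a_i\mp\log2$. Since $a_i\ge2\log2$, they change $S$ and $V$ by bounded factors, and they change $S$ by at most $CV\le C\Delta S$.
\end{proof}

\section{Examples}

\subsection{Quadratic functions}

As a benchmark, consider methods that learn about $r$ only through full gradients, at $n$ evaluations each. If $r$ depends only on the first coordinate, a full gradient carries the same information as one directional derivative. By the lower bound in Theorem~\ref{thm:main}(a) in dimension one, such methods need $\Omega(n\log(1/\eps)/a_1)$ evaluations, whatever the other curvatures are.

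\begin{example}
If all lifetimes equal $a$, then $S=n/a$ and $\Delta=a^{-1/3}+n^{-1/2}$. In the long run, dividing the error by $e$ costs $(1+o(1))\,n/a$ evaluations as $a,n\to\infty$. Refreshing the whole compensation at once is optimal in this limit, including the constant.
\end{example}

\begin{example}
If $\lambda_i=2i^2L_r$, then $S\sim n/(2\log n)$ and $\Delta\to0$ as $n\to\infty$. Staggering improves on the benchmark by a factor of order $\log n$.
\end{example}

\begin{example}
If $\lambda_i=2^iL_r$, then $S\log2=1+\frac12+\dots+\frac1n$ and $V$ is bounded, so $\Delta\to0$. In the long run, halving the error costs $(1+o(1))\log n$ evaluations. If instead $a_i=i^p\log2$ with $p>1$, this cost is bounded uniformly in $n$.
\end{example}

\subsection{Modified LQR problem}

In the application of~\cite{lihan,qu}, the variable is a feedback gain $K$. The model is the LQR cost of a linear system $(A,B)$ with input weight $R$, and the residual is caused by a small nonlinearity. Let $\hat K^\star$ be the optimal gain for the model, $P_\star$ the solution of the Riccati equation, and $\Sigma_K=\mathbb E\sum_tx_tx_t^\top$ the state correlation matrix of the linear system. For stabilizing $K$, the cost difference identity of Fazel et al.~\cite{fazel} gives
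\[
\hat f(K)-\hat f(\hat K^\star)=\tr\big[\Sigma_K(K-\hat K^\star)^\top(R+B^\top P_\star B)(K-\hat K^\star)\big].
\]
Let $\alpha_i$ and $\gamma_j$ be the eigenvalues of $\Sigma_{\hat K^\star}$ and $R+B^\top P_\star B$, respectively. The Hessian of the model at $\hat K^\star$ then has eigenvalues $2\alpha_i\gamma_j$. Under the hypotheses of Proposition~\ref{prop:nonquad}(b), centered at $\hat K^\star$, the number of cost evaluations is governed by
\[
S=\sum_{i,j}\frac1{\log(2\alpha_i\gamma_j/L_r)} .
\]
The lower bound applies to methods that, as in~\cite{lihan}, treat the residual cost as an arbitrary smooth black box. We do not claim that every hard residual arises from a perturbation of the dynamics.

\section{Conclusion}

We have shown that each component of a gradient compensation has a lifetime $\log(\lambda_i/L_r)$, and that the evaluation complexity is governed by the sum of the reciprocal lifetimes. A deterministic periodic schedule is optimal up to a universal factor among all randomized algorithms, and this factor tends to one as $\Delta\to0$. The results assume exact evaluations and a residual whose smoothness constant is at most half the smallest model curvature. Large savings require a widely spread spectrum. We have not determined the exact leading constant when $\Delta$ is not small.

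\begin{thebibliography}{99}

\bibitem{piso}
E.~M. Chayti, A.~Mirrokni, and M.~Jaggi.
Partially informed stochastic optimization via zeroth-order residual tracking.
arXiv:2610.13871, 2026.

\bibitem{costello}
S.~Costello, G.~Fran\c{c}ois, and D.~Bonvin.
A directional modifier-adaptation algorithm for real-time optimization.
\emph{Journal of Process Control}, 39, 2016.

\bibitem{dorn}
Y.~Dorn, D.~Dvinskikh, T.~Loginov, O.~Osmanov, A.~Shestakov, N.~Tupitsa, and A.~Gasnikov.
Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems.
arXiv:2610.00345, 2026.

\bibitem{es}
L.~Engebretsen and M.~Sudan.
Harmonic broadcasting is bandwidth-optimal assuming constant bit rate.
\emph{Networks}, 47(3), 2006.

\bibitem{fazel}
M.~Fazel, R.~Ge, S.~Kakade, and M.~Mesbahi.
Global convergence of policy gradient methods for the linear quadratic regulator.
In \emph{International Conference on Machine Learning}, 2018.

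\bibitem{sega}
F.~Hanzely, K.~Mishchenko, and P.~Richt\'arik.
SEGA: Variance reduction via gradient sketching.
In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{juhn}
L.-S. Juhn and L.-M. Tseng.
Harmonic broadcasting for video-on-demand service.
\emph{IEEE Transactions on Broadcasting}, 43(3), 1997.

\bibitem{lihan}
Y.~Li and S.~Han.
Accelerating model-free policy optimization using model-based gradient: A composite optimization perspective.
arXiv:2203.11424, 2022.

\bibitem{cocd}
C.~Liang, X.~Sun, Q.~Wang, and D.~Rakita.
Turning stale gradients into stable gradients: Coherent coordinate descent with implicit landscape smoothing for lightweight zeroth-order optimization.
arXiv:2605.14373, 2026.

\bibitem{marchetti}
A.~Marchetti, B.~Chachuat, and D.~Bonvin.
Modifier-adaptation methodology for real-time optimization.
\emph{Industrial \& Engineering Chemistry Research}, 48(13), 2009.

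\bibitem{qu}
G.~Qu, C.~Yu, S.~Low, and A.~Wierman.
Combining model-based and model-free methods for nonlinear control: A provably convergent policy gradient approach.
arXiv:2006.07476, 2020.

\bibitem{yue}
P.~Yue, L.~Yang, C.~Fang, and Z.~Lin.
Zeroth-order optimization with weak dimension dependency.
arXiv:2307.05753, 2023.

\end{thebibliography}

\end{document}
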